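\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{The Posterior-Based Stochastic Event-Triggered Estimator Need Not Forget Its Initial Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the exact Kalman-like estimator of Hu, Chen, Wang and Yu, whose stochastic trigger compares two posteriors in a Wasserstein distance with weight $\Gamma$, forgets its initial covariance. The answer depends on the condition number $\kappa$ of $\Gamma$ relative to the sensor information matrix $C^TR^{-1}C$. If $\kappa\le 8/7$, then for every detectable plant with nondegenerate noise the covariance recursion forgets exponentially and has one stationary law and one communication rate. If $\kappa$ is finite and exceeds an absolute constant, then for a suitable stable plant, initial covariance and scaling of $\Gamma$, the recursion almost surely has a positive Lyapunov exponent. This persists under all small perturbations of the data. Finally, suppose that the rank of $C$ is at least two and less than the state dimension. Then for every $\Gamma>0$ and every $\epsilon\in(0,1/2)$ there is a stable plant whose long-run communication rate is at most $\epsilon$ for initial covariances on a hyperplane, and at least $1-\epsilon$ for all others.
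\end{abstract}

\begin{IEEEkeywords}
State estimation, stochastic event-triggered schedule, Riccati recursion, ergodicity, Lyapunov exponent.
\end{IEEEkeywords}

\section{Introduction}
A battery-powered sensor can save energy by sending only those measurements that matter to the remote estimator. Such a schedule is judged by its long-run communication rate and estimation error. These figures describe the design only if they do not depend on how the estimator was started.

Deterministic triggers, such as that of \cite{Wu}, lead to non-Gaussian posteriors. The stochastic event-triggered (SET) mechanism of Han et al. \cite{Han} keeps the posterior Gaussian, and a silent step then acts as a Kalman update with a larger, fixed noise covariance. Hu, Chen, Wang and Yu \cite{Hu} proposed a posterior-based SET mechanism, which compares the posterior after transmission with the posterior after silence. They derived the exact minimum mean square error (MMSE) estimator, and gave bounds on its covariance and on its average communication rate. That rate is defined in \cite{Hu} as a limit. Its existence and its dependence on the initial covariance are not examined there, nor, to our knowledge, elsewhere.

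Earlier work suggests that the initial covariance should be irrelevant. Riccati maps contract a Riemannian metric \cite{Bougerol}, and this argument also covers the estimator of \cite{Han}. Under Bernoulli packet losses the covariance converges to a unique stationary law \cite{Kar,Censi}. Variance-based triggering can produce periodic covariances \cite{Trimpe}, but it uses a discontinuous switching rule. Filters with several stationary laws are known for degenerate hidden Markov chains \cite{Kaijser}. In \cite{Hu}, by contrast, the model is linear and Gaussian, the maps are smooth, and both decisions always have positive probability. However, the noise covariance equivalent to a silent step now depends on the current error covariance. We show that this dependence can destroy forgetting, and we find weights for which it cannot. The contributions are as follows.
\begin{itemize}
\item[1)] If $\Gamma$ is proportional to $C^TR^{-1}C$ up to a factor $8/7$, then forgetting, unique ergodicity and existence of the rate hold for every detectable plant with nondegenerate noise (Theorem 1). Such a weight is only semi-definite when $C$ has a kernel.
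\item[2)] If $C$ has full column rank and $\Gamma$ is sufficiently far from proportional to $C^TR^{-1}C$, then, after $\Gamma$ is scaled, there is an open set of data with stable plants on which the recursion amplifies initial errors exponentially (Theorem 2). Two states suffice, and by Theorem 1 one does not.
\item[3)] If $2\le\rank(C)<n$, where $n$ is the state dimension, then every $\Gamma>0$ admits a stable plant with at least three stationary laws. For this plant, an arbitrarily small change of a suitable initial covariance moves the rate from nearly $0$ to nearly $1$ (Theorem 3).
\end{itemize}

\textbf{Notations:} Symmetric matrices are ordered in the positive semi-definite sense. $\|X\|$ is the Frobenius norm of a matrix, and $|X|_P\triangleq\|P^{-1/2}XP^{-1/2}\|$ for $P>0$. For a vector, $\|x\|_\Gamma^2\triangleq x^T\Gamma x$. The coordinate vectors are $e_i$, and $DF(P)X$ is the derivative of $F$ at $P$ in the direction $X$. A matrix is stable if its spectral radius is less than one.

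\section{Problem Formulation}
\subsection{System Description}
Consider the system
\begin{equation}
x_k=Ax_{k-1}+w_{k-1},\qquad z_k=Cx_k+v_k,
\end{equation}
where $x_k\in\mathbb{R}^n$, $C\ne0$ and $(C,A)$ is detectable. The initial state and the white noises $w_k$, $v_k$ are independent and Gaussian, with covariances $P_{0|0}>0$, $Q>0$ and $R>0$. We call $(A,Q)$ the plant and put $J\triangleq C^TR^{-1}C$. The decision $\varsigma_k$ equals $1$ if $z_k$ is sent and $0$ otherwise. The estimator's information is $\mathcal{I}_{1:k}=\{\varsigma_i,\varsigma_iz_i:i\le k\}$. Its prediction covariance $P_{k|k-1}$ is abbreviated to $P_k$.

\subsection{Posterior-based SET Mechanism}
Fix a weight $\Gamma\ge0$. For $P>0$ define
\begin{equation}\label{eq:Phi}
\begin{aligned}
&\Phi_1(P)\triangleq(P^{-1}+J)^{-1},\qquad VV^T=P-\Phi_1(P),\qquad G\triangleq V^T\Gamma V,\\
&\Phi_0(P)\triangleq\Phi_1(P)+N,\qquad N\triangleq V(I+G)^{-1}V^T.
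\end{aligned}
\end{equation}
The choice of the factor $V$ does not affect $N$ or the nonzero eigenvalues of $G$. Let $\varrho(P)$ be the infimum of $\mathbb{E}\|x^0-x^1\|_\Gamma^2$ over all couplings of centered Gaussian vectors with covariances $\Phi_0(P)$ and $\Phi_1(P)$. By \cite{Givens},
\begin{equation}\label{eq:rho}
\varrho(P)=\Tr\big(X_0+X_1-2(X_1^{1/2}X_0X_1^{1/2})^{1/2}\big),\qquad X_s=\Gamma^{1/2}\Phi_s(P)\Gamma^{1/2}.
\end{equation}
Let $\varepsilon_k$ be the innovation and $K_k=P_kC^T(CP_kC^T+R)^{-1}$. The mechanism of \cite[Eq.~(31)]{Hu} is
\begin{equation}\label{eq:trigger}
\Pr(\varsigma_k=0\,|\,z_k,\mathcal{I}_{1:k-1})=\exp\{-\tfrac12(\|K_k\varepsilon_k\|_\Gamma^2+\varrho(P_k))\}.
\end{equation}
By \cite[Theorem 1 and Eq.~(46)]{Hu}, the posterior is Gaussian with covariance $\Phi_{\varsigma_k}(P_k)$. Moreover, $P_k$ is the Markov chain with $P_1=AP_{0|0}A^T+Q$ and
\begin{align}
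&P_{k+1}=F_{\varsigma_k}(P_k),\qquad F_s(P)\triangleq A\Phi_s(P)A^T+Q,\label{eq:rec}\\
&\Pr(\varsigma_k=s\,|\,\mathcal{I}_{1:k-1})=\pi_s(P_k),\qquad
\pi_0\triangleq\frac{e^{-\varrho/2}}{\sqrt{\Det(I+G)}},\quad \pi_1\triangleq1-\pi_0.\label{eq:pi}
\end{align}

\textbf{Remark 1:} Although \cite{Hu} takes $\Gamma>0$, these formulas hold for $\Gamma\ge0$. Indeed, under \eqref{eq:trigger} the innovation given silence is centered Gaussian with covariance $((CP_kC^T+R)^{-1}+K_k^T\Gamma K_k)^{-1}$. The prediction error minus $K_k\varepsilon_k$ is independent of $(\varepsilon_k,\varsigma_k)$ and has covariance $\Phi_1(P_k)$. This gives \eqref{eq:rec}, and a Gaussian integral gives \eqref{eq:pi}.

\subsection{Forgetting}
A \emph{replica} $P_k'$ is a solution of \eqref{eq:rec} that starts from another covariance $P'_{0|0}>0$ and uses the same decisions. We say that the estimator \emph{forgets} if $P_k-P_k'\to0$ for all initial covariances and all binary sequences $\{\varsigma_k\}$. Define
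\begin{equation}
\bar\varsigma_k\triangleq\frac1k\sum_{i=1}^k\varsigma_i,\qquad
\kappa(\Gamma)\triangleq\inf\{b/a:\ a,b>0,\ aJ\le\Gamma\le bJ\},
\end{equation}
with $\inf\emptyset=\infty$. In \cite{Hu} the rate is tuned by taking $\Gamma=c\Gamma_0$ and varying $c>0$, which leaves $\kappa$ unchanged. For $\Gamma>0$, one has $\kappa(\Gamma)=\infty$ exactly when $\rank(C)<n$. We address three questions:
\begin{itemize}
\item Which weights guarantee forgetting for every plant?
\item Can forgetting fail along almost every decision sequence that the trigger generates?
\item Can the long-run value of $\bar\varsigma_k$ depend on $P_{0|0}$?
\end{itemize}

\section{Main Results}
We need three lemmas. Lemmas 1 and 2 are proved in the Appendix. Lemma 3 is a special case of the theorems of \cite{BDEG} and \cite{Elton}.

\textbf{Lemma 1:} 1) One has $\Phi_1(P)\le\Phi_0(P)\le P$, $\Tr(\Gamma N)\le n$, and $1-\Tr(G)\le\pi_0\le\Det(I+G)^{-1/2}$.

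2) A change of coordinates $x\mapsto Tx$ replaces $P_k$ by $TP_kT^T$ and preserves $\kappa$ and the law of $\{\varsigma_k\}$. Here $J$ and $\Gamma$ become $T^{-T}JT^{-1}$ and $T^{-T}\Gamma T^{-1}$.

3) Let $J$ and $\Gamma$ be block diagonal, and let $A=\diag\{\tilde A,0\}$ and $Q=\diag\{\tilde Q,\nu I\}$ have the same partition. Then $P_k=\diag\{\tilde P_k,\nu I\}$ for $k\ge1$, and $\tilde P_k$ obeys \eqref{eq:rec} for the first block. The second block multiplies $\pi_0$ by a constant that tends to $1$ as $\nu\to0$.

We refer to the construction in 3) as \emph{padding}.

\textbf{Lemma 2:} Let $\beta I\le B\le\frac87\beta I$ with $\beta>0$, and let $\Psi(Z)\triangleq Z+(I+(I+Z)B(I+Z))^{-1}$. Then $|D\Psi(Z)X|_{\Psi(Z)}\le|X|_Z$ for all $Z>0$ and all symmetric $X$.

\textbf{Lemma 3:} Let $F_0,F_1$ be strict contractions of a compact metric space, applied with Lipschitz, strictly positive, place-dependent probabilities. Then the resulting chain has a unique stationary law $\mu$. From every starting point its law converges weakly to $\mu$, and the time average of any continuous function converges almost surely to its $\mu$-mean.

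We also use the strong law for bounded martingale differences. If $\xi$ is measurable and bounded on the range of the chain, then almost surely
\begin{equation}\label{eq:slln}
\frac1k\sum_{i=1}^k\Big(\xi(P_i,\varsigma_i)-\sum_{s=0}^1\pi_s(P_i)\xi(P_i,s)\Big)\to0.
\end{equation}

\subsection{Weights That Guarantee Forgetting}
\textbf{Theorem 1:} Suppose that $\kappa(\Gamma)\le8/7$. Then the following hold for every plant with $(C,A)$ detectable and $Q>0$.

1) For any two initial covariances there are $M<\infty$ and $\lambda<1$ such that $\|P_k-P_k'\|\le M\lambda^k$ for all $k$ and all decision sequences.

2) The chain has a unique stationary law $\mu$. For every $P_{0|0}>0$, the law of $P_k$ converges weakly to $\mu$, and $\bar\varsigma_k\to\int\pi_1\,d\mu$ almost surely and in mean.

\textbf{Proof:} The chain depends on $(C,R)$ only through $J$. By Lemma 1 we may therefore take $C=[I\ \ 0]$, $R=I$ and $\Gamma=C^TB^{-1}C$, with $B$ as in Lemma 2. Write
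\begin{equation}
P=T\,\diag\{Z^{-1},\Omega\}\,T^T,\qquad T=\begin{bmatrix}I&0\\Y&I\end{bmatrix},
\end{equation}
so that $Z=(CPC^T)^{-1}$. The blocks $Y$ and $\Omega$ are absent if $\rank(C)=n$. Put $U=I+Z$. The gain satisfies $CK=U^{-1}$, and hence $K^T\Gamma K=(UBU)^{-1}$. The matrix inversion lemma gives
\begin{equation}\label{eq:info}
\Phi_0(P)^{-1}=P^{-1}+C^T(I+UBU)^{-1}C.
\end{equation}
Since $CT=C$, both updates leave $Y$ and $\Omega$ fixed. The update $\Phi_0$ sends $Z$ to $\Psi(Z)$, and $\Phi_1$ sends $Z$ to $Z+I$.

Computing the blocks of $T^{-1}(dP)T^{-T}$ yields
\begin{equation}
|dP|_P^2=|dZ|_Z^2+2\Tr(\Omega^{-1}\,dY\,Z^{-1}\,dY^T)+|d\Omega|_\Omega^2.
\end{equation}
Neither update increases the first term, by Lemma 2 and by $|X|_{Z+I}\le|X|_Z$. Neither increases the second term, because both decrease $Z^{-1}$. The third term is unchanged. Thus
\begin{equation}\label{eq:nonexp}
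|D\Phi_s(P)X|_{\Phi_s(P)}\le|X|_P,\qquad s=0,1.
\end{equation}

Next we find a compact invariant set. If $P\ge Q$, then $Z\le(CQC^T)^{-1}$, so $I+UBU\le rI$ for a constant $r\ge1$. By \eqref{eq:info},
\[
Q\le F_s(P)\le\bar F(P)\triangleq A(P^{-1}+J/r)^{-1}A^T+Q.
\]
The Riccati map $\bar F$ is monotone and, by detectability, has a fixed point $\bar P\ge Q$. Also $\bar F(t\bar P)\le t\bar P$ for $t\ge1$. Hence both maps $F_s$ preserve the compact convex set $\mathcal{K}_t=\{P:Q\le P\le t\bar P\}$. For large $t$ this set contains $P_1$ and $P_1'$.

Choose $\lambda\in(0,1)$ with $Q\ge(1-\lambda)t\bar P$. On $\mathcal{K}_t$ one has $A\Phi_sA^T\le\lambda F_s$, so $F_s^{-1/2}A\Phi_s^{1/2}$ has operator norm at most $\sqrt\lambda$. Together with \eqref{eq:nonexp}, this gives
\[
|DF_s(P)X|_{F_s(P)}\le\lambda|X|_P.
\]
Thus $F_0$ and $F_1$ are $\lambda$-contractions for the length metric that $|\cdot|_P$ induces on $\mathcal{K}_t$. This metric is bi-Lipschitz equivalent to the Euclidean one, which proves 1).

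The probability $\pi_0$ depends only on $Z$. It is smooth in $Z$, as one sees by applying \eqref{eq:rho} to the observed block, where all the matrices are positive definite. It lies in $(0,1)$ because $G\ne0$. So Lemma 3 applies on each $\mathcal{K}_t$. These sets are nested, and hence give the same law $\mu$. Every stationary law is carried by their union $\{P\ge Q\}$, from each point of which the chain converges in law to $\mu$. This proves uniqueness. Finally, Lemma 3, \eqref{eq:slln} and bounded convergence give the limit of $\bar\varsigma_k$. $\square$

\textbf{Remark 2:} The use of the metric $|\cdot|_P$ follows Bougerol \cite{Bougerol}. For the innovation-based estimator of \cite{Han}, the matrix $UBU$ in \eqref{eq:info} is replaced by a constant, and the proof works for every positive definite weight without Lemma 2. Theorem 1 covers all systems with $n=1$ and $\Gamma>0$. It also covers $\Gamma=cJ$ in every dimension and for every $c>0$.

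\subsection{Sensitivity Analysis}
The next theorem shows that some bound on $\kappa$ is needed. Its Lyapunov exponent is taken with the decisions held fixed, as in the study of drive--response synchronization \cite{Pecora}. Let $P_k(t)$ be the replica started from $(1+t)P_{0|0}$, so that $P_k(0)=P_k$.

\textbf{Theorem 2:} There is an absolute constant $\kappa_1\in(1,\infty)$ with the following property. Let $\rank(C)=n$, $\Gamma_0>0$ and $\kappa(\Gamma_0)\ge\kappa_1$. Then there exist a stable $A$, matrices $Q>0$ and $P_{0|0}>0$, and constants $c,\chi,\delta>0$ such that, for all data in a neighborhood of $(A,C,Q,R,c\Gamma_0,P_{0|0})$, almost surely
\begin{equation}\label{eq:chaos}
\liminf_{k\to\infty}\frac1k\log\|\partial_tP_k(0)\|\ge\chi,
\qquad
\limsup_{k\to\infty}\|P_k(t)-P_k\|\ge\delta\quad\text{for all }t\in(0,1].
\end{equation}

\textbf{Proof:} \emph{Step 1: a two-state family.} For small $h>0$, put $u=[\sqrt{20},\ h^{-1}]^T$ and
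\begin{equation}\label{eq:family}
A_h=\begin{bmatrix}0&0\\\sqrt{40h}&\sqrt{1-h}\end{bmatrix},\quad
Q_h=\diag\{1,\tfrac25h\},\quad J_h=\diag\{h^{-1},h^2\},\quad \Gamma_h=uu^T+he_1e_1^T.
\end{equation}
The first row of $A_h$ vanishes, so every value of $F_s$ has the form $\diag\{1,p\}$. Write $F_s(\diag\{1,p\})=\diag\{1,f_s(p)\}$. All error terms below are uniform on $\mathcal{S}=[1/5,41]$. At $P=\diag\{1,p\}$ one has
\[
\Phi_1=\diag\Big\{\frac h{1+h},\frac p{1+h^2p}\Big\},\qquad
V=\diag\Big\{\frac1{\sqrt{1+h}},\frac{hp}{\sqrt{1+h^2p}}\Big\}.
\]
It follows that
\[
G=\begin{bmatrix}20&\sqrt{20}\,p\\\sqrt{20}\,p&p^2\end{bmatrix}+O(h),\qquad
VA_h^Te_2=\sqrt{40h}\,\big(e_1+O(h^{1/2})\big).
\]
Substituting into \eqref{eq:Phi} and \eqref{eq:rec} gives
\begin{equation}\label{eq:f}
f_s(p)=p+h\Big(\frac25-p+40(1-s)\frac{1+p^2}{21+p^2}\Big)+O(h^{3/2}).
\end{equation}
This expansion may be differentiated in $p$, since $f_s$ is smooth in $(\sqrt h,p)$ up to $h=0$. For small $h$, it shows that $f_s'>0$, $f_s(1/5)>1/5$ and $f_s(41)<41$. Hence $f_s$ maps $\mathcal{S}$ into its interior.

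To estimate $\varrho$, put $\sigma_s^2=u^T\Phi_su$. Couple $x^0$ and $x^1$ so that $u^Tx^0/\sigma_0=u^Tx^1/\sigma_1$. Their first components have variance at most one, so $\varrho\le(\sigma_0-\sigma_1)^2+4h$. Lemma 1 gives $0\le\sigma_0^2-\sigma_1^2\le\Tr(\Gamma_hN)\le2$, while $\sigma_1^2\ge h^{-2}p/(1+h^2p)$. Therefore $\varrho=O(h)$ and
\begin{equation}\label{eq:pih}
\pi_0=(21+p^2)^{-1/2}+O(h).
\end{equation}

\emph{Step 2: expansion on average.} By \eqref{eq:f} and \eqref{eq:pih},
\[
\sum_s\pi_s\,(f_s(p)-p)=h\,b(p)+O(h^{3/2}),\qquad
\sum_s\pi_s\log f_s'(p)=h\,\ell(p)+O(h^{3/2}),
\]
where
\begin{equation}\label{eq:bl}
b(p)=\frac25-p+\frac{40(1+p^2)}{(21+p^2)^{3/2}},\qquad
\ell(p)=-1+\frac{1600p}{(21+p^2)^{5/2}}.
\end{equation}
Note that $b(2)=0$ and $\ell(2)=3/125$. For $p\ge0$, the tangents at $p=2$ give $(21+p^2)^{5/2}\ge625(1+2p)$ and $p(39-p^2)\le16+27p$. Treating $p\le1$ and $p\ge1$ separately gives $\min\{39p,16+27p\}\le\frac{43}3(1+2p)$. Consequently
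\[
b'(p)=-1+\frac{40p(39-p^2)}{(21+p^2)^{5/2}}\le-1+\frac{40\cdot43}{1875}<-\frac2{25}.
\]
Thus $(p-2)b(p)\le-\frac2{25}(p-2)^2$. Since $\ell(2)>1/50$, there is an absolute constant $L>0$ such that $\ell(p)+\frac4{25}L(p-2)^2\ge1/50$ on $\mathcal{S}$. The function $W(p)=L(p-2)^2$ satisfies
\begin{equation}\label{eq:W}
\sum_s\pi_s\,\big(W(f_s(p))-W(p)\big)\le-\tfrac4{25}Lh(p-2)^2+O(h^{3/2}).
\end{equation}
Hence there is an absolute $h_0\in(0,1/40)$ such that Step 1 applies for $h\le h_0$ and
\begin{equation}\label{eq:drift}
\sum_s\pi_s\,\big(\log f_s'(p)-W(f_s(p))+W(p)\big)\ge h/100,\qquad p\in\mathcal{S}.
\end{equation}

\emph{Step 3: matching the given sensor and weight.} The matrix $J_h^{-1}\Gamma_h$ has determinant $h^{-2}$ and trace greater than $h^{-4}$. The ratio of its larger eigenvalue to its smaller one is continuous in $h$ and tends to infinity as $h\to0$. So on $(0,h_0]$ this ratio takes every value in some interval $[\kappa_1,\infty)$ with $\kappa_1>1$.

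Fix $h\le h_0$ for which the ratio equals $\kappa(\Gamma_0)$. Choose $c$ so that the extreme eigenvalues of $cJ^{-1}\Gamma_0$ are those of $J_h^{-1}\Gamma_h$. By simultaneous diagonalization, there are coordinates in which $J$ and $c\Gamma_0$ are block diagonal with leading blocks $J_h$ and $\Gamma_h$. Pad $(A_h,Q_h)$, with $\nu$ so small that the left side of \eqref{eq:drift} stays above $2\chi$, where $\chi=h/400$. Take $P_{0|0}=I$. We call these the nominal data and denote their noise covariance by $Q_*$. Returning to the original coordinates will change only $\delta$.

\emph{Step 4: nearby data.} For a symmetric $X$, let $X^\perp=X-X_{22}e_2e_2^T$. Define a compact convex tube and a convex cone by
\[
\mathcal{N}=\{P:P_{22}\in\mathcal{S},\ \|(P-Q_*)^\perp\|\le\alpha\},\qquad
\mathcal{C}=\{X:X_{22}>0,\ \|X^\perp\|\le\alpha X_{22}\}.
\]
Let $\omega_s(P)$ be the minimum of $(DF_s(P)X)_{22}$ over $X\in\mathcal{C}$ with $X_{22}=1$. For the nominal data, $\omega_s(P)-f_s'(P_{22})$ tends to zero uniformly on $\mathcal{N}$ as $\alpha\to0$. We may therefore fix $\alpha>0$ so that every $P\in\mathcal{N}$ is positive definite and satisfies $F_s(P)_{22}\in\mathrm{int}\,\mathcal{S}$, $\omega_s(P)>0$, and
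\begin{equation}\label{eq:drift2}
\sum_s\pi_s(P)\big(\log\omega_s(P)-W(F_s(P)_{22})+W(P_{22})\big)>2\chi.
\end{equation}
For the nominal data, $(F_s(P)-Q_*)^\perp$ and $(DF_s(P)X)^\perp$ vanish identically. Also $P_1(t)=Q_*+(1+t)(1+39h)e_2e_2^T$, whose $(2,2)$ entry is in $\mathrm{int}\,\mathcal{S}$ for $t\in[0,1]$.

All these quantities are continuous in the data. So there is a compact neighborhood of the nominal data on which $\omega_s>0$ and \eqref{eq:drift2} still hold, and on which
\[
F_s(\mathcal{N})\subset\mathcal{N},\qquad DF_s(P)\mathcal{C}\subset\mathcal{C},\qquad P_1(t)\in\mathcal{N},\qquad AP_{0|0}A^T\in\mathcal{C}
\]
for all $P\in\mathcal{N}$ and $t\in[0,1]$.

Fix data in this neighborhood and apply \eqref{eq:slln} to the bracket in \eqref{eq:drift2}. The terms in $W$ telescope, so almost surely
\begin{equation}\label{eq:exp}
\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\log\omega_{\varsigma_i}(P_i)\ge2\chi.
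\end{equation}
The matrix $\partial_tP_k(0)$ stays in $\mathcal{C}$, and at step $k$ its $(2,2)$ entry is multiplied by at least $\omega_{\varsigma_k}(P_k)$. This proves the first claim in \eqref{eq:chaos}.

For the second claim, choose $\delta>0$ so that $\log\omega_s$ varies by at most $\chi$ over distances at most $\delta$ in $\mathcal{N}$, uniformly in the data. The difference $X_k=P_k(t)-P_k$ starts in $\mathcal{C}$ and satisfies
\[
X_{k+1}=\int_0^1DF_{\varsigma_k}(P_k+\theta X_k)X_k\,d\theta.
\]
Hence it stays in $\mathcal{C}$. Whenever $\|X_k\|\le\delta$, its positive $(2,2)$ entry is multiplied by at least $e^{-\chi}\omega_{\varsigma_k}(P_k)$. If $\|X_k\|\le\delta$ held for all large $k$, then \eqref{eq:exp} would make this entry unbounded, which is a contradiction. $\square$

\textbf{Remark 3:} The trigger \eqref{eq:trigger} needs $P_k$. One might try to save feedback by running \eqref{eq:rec} separately at the sensor and at the estimator, since both know $\{\varsigma_k\}$. Under Theorem 1, an initial mismatch between the two copies dies out. Under Theorem 2, an arbitrarily small relative mismatch $t$ produces errors of a fixed size infinitely often.

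\subsection{Communication Rate Analysis}
We now consider sensors with $\rank(C)<n$. The rate statements below do not involve a mismatch: $P_{0|0}$ is the true covariance of $x_0$, and the estimator is the exact MMSE estimator. The proof makes an invariant subspace unstable. Coti Zelati and Hairer \cite{CZH} obtained a second stationary law for a noisy Lorenz system in this way.

\textbf{Theorem 3:} Let $2\le\rank(C)<n$, and let $R>0$, $\Gamma>0$ and $\epsilon\in(0,1/2)$ be arbitrary. Then there exist a matrix $A$ of spectral radius $1/2$, a matrix $Q>0$, and a linear hyperplane $\mathcal{H}$ of symmetric matrices that meets the positive definite cone, such that the following hold.

1) If $P_{0|0}\in\mathcal{H}$, then $\limsup_k\bar\varsigma_k\le\epsilon$ almost surely.

2) If $P_{0|0}\notin\mathcal{H}$, then $\liminf_k\bar\varsigma_k\ge1-\epsilon$ almost surely.

3) The chain has at least three mutually singular stationary laws, and the estimator does not forget.

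\textbf{Proof:} Choose coordinates with $\Gamma=I$ and $J=\diag\{j_1,\dots,j_n\}$, where $j_1,j_2>0$ and $j_3=0$. Then replace the third coordinate by the sum of the first and third. This leaves $J$ unchanged. On the first three coordinates, the weight and our choice of plant are
\begin{equation}\label{eq:three}
\Gamma=\begin{bmatrix}2&0&-1\\0&1&0\\-1&0&1\end{bmatrix},\qquad
A=\begin{bmatrix}0&0&0\\0&1/2&0\\g&0&1/2\end{bmatrix},\qquad Q=\nu I.
\end{equation}
Pad the remaining coordinates with the same $\nu$. Fix $\nu>0$ with $4\nu^2\Tr(J)\le\epsilon$. The number $g>1$ will be chosen last.

For $k\ge1$, the leading block of $P_k$ has the form
\[
\begin{bmatrix}\nu&0&0\\0&p_k&y_k\\0&y_k&*\end{bmatrix},\qquad
y_1=\frac g2(P_{0|0})_{12}+\frac14(P_{0|0})_{23}.
\]
Let $\mathcal{H}$ be the hyperplane $y_1=0$, which contains $I$. By Lemma 1, $\nu\le p_{k+1}\le p_k/4+\nu$. So $p_k\in[\nu,2\nu]$ after a deterministic time, and all estimates below refer to such $k$.

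Drop the index $k$, and put $\sigma^2=j_1\nu^2/(1+j_1\nu)$ and $\tau^2=j_2/(1+j_2p)$. On the leading block we may take
\[
V=\begin{bmatrix}\sigma&0\\0&\tau p\\0&\tau y\end{bmatrix},\qquad
G=\begin{bmatrix}2\sigma^2&-\sigma\tau y\\-\sigma\tau y&\tau^2(p^2+y^2)\end{bmatrix}.
\]
For this block,
\begin{equation}\label{eq:d}
d\triangleq\Det(I+G)=(1+2\sigma^2)(1+\tau^2p^2)+(1+\sigma^2)\tau^2y^2.
\end{equation}
Moreover,
\[
(\Phi_1)_{12}=0,\quad(\Phi_1)_{23}=\frac y{1+j_2p},\quad
N_{12}=\frac{\sigma^2\tau^2py}d,\quad N_{23}=\frac{(1+2\sigma^2)\tau^2py}d.
\]
Therefore, for every $k\ge1$,
\begin{equation}\label{eq:y}
y_{k+1}=m_ky_k,\qquad
m_k=\frac1{4(1+j_2p_k)}+(1-\varsigma_k)\frac{\tau_k^2p_k(1+2\sigma^2+2g\sigma^2)}{4d_k}>0.
\end{equation}
In particular, the sign of $y_k$ never changes.

1) Including the padded coordinates, $\Tr(G)\le4\nu^2\Tr(J)+j_2y^2$. Lemma 1 then gives
\begin{equation}\label{eq:low}
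\pi_1(P_k)\le\epsilon+j_2y_k^2.
\end{equation}
If $y_1=0$, then $y_k=0$ for all $k$, and 1) follows from \eqref{eq:slln}.

2) Let $y_1\ne0$. By \eqref{eq:d}, \eqref{eq:y} and Lemma 1, there are constants $c_1\in(0,1)$ and $c_2>0$, depending only on $\nu$ and $J$, such that
\begin{equation}\label{eq:bounds}
m_k\ge c_1,\qquad m_k\ge\frac{c_1g}{1+y_k^2}\ \text{ if }\varsigma_k=0,\qquad \pi_0(P_k)\le\frac{c_2}{|y_k|}.
\end{equation}
Put $g=a^4$, with $a>1$ so large that $c_1a^4/(1+a^2)\ge a$. Define
\[
L_k=\max\{0,\log(a^2/|y_k|)\}.
\]
Every step increases $L_k$ by at most $\log(1/c_1)$. At a silent step with $|y_k|\le a$, one has $L_k\ge\log a$ and $m_k\ge a$, so $L_{k+1}\le L_k-\log a$. Since $L_k$ is finite and nonnegative, such steps have upper frequency at most $\log(1/c_1)/\log a$.

By \eqref{eq:slln} and \eqref{eq:bounds}, the silent steps with $|y_k|>a$ almost surely have upper frequency at most $c_2/a$. Thus
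\begin{equation}
\limsup_{k\to\infty}(1-\bar\varsigma_k)\le\frac{\log(1/c_1)}{\log a}+\frac{c_2}a.
\end{equation}
The right side does not depend on $P_{0|0}$, and it is at most $\epsilon$ for large $a$.

3) Since $Q\le P_{k+1}\le AP_kA^T+Q$ and $A$ is stable, the chain stays in a compact set of positive definite matrices. Its maps and probabilities are continuous. Hence the Ces\`aro averages of its laws have weak limit points, and each of them is stationary.

A start with $y_1=0$ gives a stationary law on $\{y=0\}$. A start with $y_1>0$ gives a stationary law $\mu$ on $\{y\ge0,\ p\in[\nu,2\nu]\}$, and $\int\pi_1\,d\mu\ge1-\epsilon$ by 2) and Fatou's lemma. As $\epsilon<1/2$, \eqref{eq:low} forces $\mu(y>0)>0$. The sign of $y$ is preserved, so $\mu$ conditioned on $\{y>0\}$ is also stationary. The same argument gives a stationary law on $\{y<0\}$.

Finally, if $y_1\ne0$, then 2), \eqref{eq:slln} and \eqref{eq:low} show that $y_k\not\to0$ almost surely. A replica started in $\mathcal{H}$ has $y_k'=0$ for all $k$. So the estimator does not forget. $\square$

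\textbf{Remark 4:} By Fatou's lemma, 1) and 2) also hold for $\mathbb{E}[\bar\varsigma_k]$, whose limit is the rate considered in \cite{Hu}. For these plants, any interval that bounds the rate for all initial covariances must contain $[\epsilon,1-\epsilon]$.

For sensors of rank one we obtain a weaker conclusion, which concerns a single decision sequence. It completes the following two-sided criterion. Call $\Gamma_0$ \emph{safe} for a sensor $(C,R)$ if the estimator with weight $c\Gamma_0$ forgets for every $c>0$ and every detectable plant with $Q>0$.

\textbf{Corollary 1:} Let $\Gamma_0>0$. If $\kappa(\Gamma_0)\le8/7$, then $\Gamma_0$ is safe. If $\kappa(\Gamma_0)\ge\kappa_1$, then it is not safe. In particular, no positive definite weight is safe when $\rank(C)<n$.

\textbf{Proof:} By Theorems 1--3, only the case $\rank(C)=1<n$ remains. Take $c=1$ and coordinates with $\Gamma=I$ and $J=je_1e_1^T$. Pad the stable plant
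\[
A=\begin{bmatrix}1/2&0\\g&0\end{bmatrix},\qquad
Q=\begin{bmatrix}1&-gq_0/2\\-gq_0/2&1+g^2q_0^2/4\end{bmatrix}>0.
\]
Let $q$ be the $(1,1)$ entry of the posterior covariance. A prediction followed by a silent update sends $q$ to
\[
\phi_g(q)=\frac p{1+jp}+\frac{jp^2}{1+jp+j(p^2+y^2)},\qquad p=1+\frac q4,\quad y=\frac g2(q-q_0).
\]
The map $\phi_0$ does not involve $q_0$ and satisfies $0<\phi_0(q)\le1+q/4$. So we can choose $q_0>0$ to be a fixed point of $\phi_0$. It is then a fixed point of every $\phi_g$.

At $q_0$ the first summand is less than $q_0$. By continuity, at some $q_1\in(0,q_0)$ it is less than $q_1$. For large $g$ we then have $\phi_g(q_1)<q_1$, while $\phi_g(0)>0$. Thus $\phi_g$ has a second fixed point in $(0,q_1)$, and forgetting fails along $\varsigma_k\equiv0$. $\square$

\section{Examples}
The following examples are analytical; no simulation is used.

\subsection{Target Tracking Sensor}
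The tracking example of \cite{Hu} measures position and acceleration. It has $J=\diag\{1,0,100\}$ and uses $\Gamma=c\,\diag\{4,1,1\}$. For each $c$, Theorem 3 gives a stable plant on which this sensor and weight have rates near $0$ and near $1$. That plant is not the tracking plant, about which Theorem 3 says nothing. With $\Gamma=c\,\diag\{1,0,100\}$, Theorem 1 gives a unique rate for the tracking plant and for every other detectable plant with $Q>0$.

\subsection{Two-State System}
The system \eqref{eq:family}, started from $P_{0|0}=I$, shows how the instability arises. By \eqref{eq:slln} and \eqref{eq:W}, the long-run average of $(p_k-2)^2$ is almost surely $O(h^{1/2})$. By \eqref{eq:pih}, every limit point of $\bar\varsigma_k$ is then $4/5+O(h^{1/4})$. The estimator therefore appears to be in a steady state.

However, \eqref{eq:bl} gives $b'(2)=-13/125$ and $\ell(2)=3/125$. The two numbers differ because $b'$ includes the dependence of $\pi_0$ on $p$. When $p$ rises, the sensor transmits more often, and this pulls $p$ back. A replica has no influence on the decisions, so it lacks this feedback and drifts away.

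\section{Conclusion}
The posterior-based SET estimator forgets its initial covariance for every detectable plant with nondegenerate noise when $\kappa(\Gamma)\le8/7$. When $\kappa$ is large and finite, suitable stable plants and scalings of the weight give a robust positive Lyapunov exponent. When $2\le\rank(C)<n$, every positive definite weight admits a stable plant whose communication rate depends on the initial covariance.

Two questions remain open. The constant $8/7$ was not optimized and $\kappa_1$ was not computed, so the exact range of safe weights is unknown. For $\rank(C)=1<n$, we showed failure of forgetting only along the all-silent sequence, and we do not know whether the stationary law is always unique.

\appendix
\subsection{Proof of Lemma 1}
Since $0\le N\le VV^T$, one has $\Phi_1\le\Phi_0\le P$. The matrix $G\ge0$ has rank at most $n$, so
\[
\Tr(\Gamma N)=\Tr(G(I+G)^{-1})\le\min\{n,\Tr(G)\}.
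\]
Adding an independent centered Gaussian vector of covariance $N$ to $x^1$ gives a coupling, so $0\le\varrho\le\Tr(G)$. Since $\Det(I+G)\le e^{\Tr(G)}$, it follows that $\pi_0\ge e^{-\Tr(G)}\ge1-\Tr(G)$. The upper bound on $\pi_0$ follows from $\varrho\ge0$.

Under $x\mapsto Tx$, the factor $V$ becomes $TV$, while $G$ and the transport cost are unchanged. This proves 2).

For block diagonal $P$, $J$ and $\Gamma$, the formulas \eqref{eq:Phi} act blockwise. The cost $\varrho$ is additive over the blocks, because both laws are products. Thus $\pi_0$ is a product over the blocks. The padded block has $\Tr(G)=O(\nu^2)$, and 3) follows from 1). $\square$

\subsection{Proof of Lemma 2}
Put $U=I+Z$, $H=(I+UBU)^{-1}$ and $E=HUB=(I-H)U^{-1}$. Then
\[
D\Psi(Z)X=X-HXE^T-EXH.
\]
On symmetric matrices, the norm dual to $|\cdot|_Z$ is $S\mapsto\|Z^{1/2}SZ^{1/2}\|$. So it suffices to prove, for every symmetric $S$, that
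\[
\|Z^{1/2}(S-HSE-E^TSH)Z^{1/2}\|^2\le\Tr\big(S(Z+H)S(Z+H)\big).
\]
Write $[X,Y]\triangleq\Tr(SXSY)$. On positive semi-definite arguments this is nonnegative and monotone in each argument. Expand both sides, and use $\|M+M^T\|^2\le4\|M\|^2$ with $M=Z^{1/2}HSEZ^{1/2}$. It remains to show that
\begin{equation}\label{eq:goal}
2[H,Z]+[H,H]+4[ZH,EZ]-4[HZH,EZE^T]\ge0.
\end{equation}

We compare with the case $B=\beta I$. After an orthogonal change of basis, $Z=\diag\{z_i\}$. Put
\[
u_i=1+z_i,\qquad h_i=\frac1{1+\beta u_i^2},\qquad\theta_i=1-h_i=\beta u_i^2h_i.
\]
Let $H_0=\diag\{h_i\}$, $\Theta=\diag\{\theta_i\}$, $\Lambda=(H_0\Theta)^{1/2}=\sqrt\beta\,UH_0$ and $\eta=1/7$. Write $B=\beta(I+B_1)$, where $0\le B_1\le\eta I$. The matrix inversion lemma gives
\[
H=H_0-\Lambda\Xi\Lambda,\qquad
\Xi=B_1^{1/2}(I+B_1^{1/2}\Theta B_1^{1/2})^{-1}B_1^{1/2},\qquad 0\le\Xi\le\eta I.
\]
Also $\frac78H_0\le H\le H_0$, directly from the bounds on $B$. From $1+\beta u_i^2\ge2\sqrt\beta\,u_i$ and $h_iu_i\le z_i+h_i$ we obtain
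\begin{equation}\label{eq:scalar}
h_iz_i\le\frac1{2\sqrt\beta},\qquad \Lambda^2\le\frac{\sqrt\beta}2(Z+H_0).
\end{equation}
Set $\mathcal{A}=[H_0,Z]=\sum_{i,j}h_iz_jS_{ij}^2$ and $\mathcal{B}=[H_0,H_0]$. The first two terms of \eqref{eq:goal} sum to at least $\frac74\mathcal{A}+\frac{49}{64}\mathcal{B}$.

For the third term, write
\[
[ZH,EZ]=[ZH_0,\Theta U^{-1}Z]-T_1+T_2,
\]
where $T_1=[Z\Lambda\Xi\Lambda,\Theta U^{-1}Z]$ and $T_2=[ZH,\Lambda\Xi\Lambda U^{-1}Z]$. The first summand is nonnegative. If $s_j$ denotes the $j$th column of $S$, then
\[
T_1=\sum_j\frac{\theta_jz_j}{u_j}(\Lambda Zs_j)^T\Xi(\Lambda s_j).
\]
Using $\theta_j^2/u_j^2\le\beta h_j$ and $\Lambda^2\le H_0$, the Cauchy--Schwarz inequality gives
\[
|T_1|\le\eta\Big(\sum_{i,j}\beta h_jz_jh_iz_i^2S_{ij}^2\Big)^{1/2}\mathcal{A}^{1/2}.
\]
If $z_i\ge z_j$, then $\beta h_iz_i^2\le1$ bounds the coefficient of $S_{ij}^2$ by $h_jz_i$. If $z_i<z_j$, then $\beta h_jz_i^2\le1$ bounds it by $h_iz_j$. The sum is therefore at most $2\mathcal{A}$, and
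\begin{equation}\label{eq:T1}
|T_1|\le\sqrt2\,\eta\mathcal{A}.
\end{equation}
Next, $T_2$ is the Frobenius inner product of $H^{1/2}ZSZU^{-1}\Lambda$ and $H^{1/2}S\Lambda\Xi$. By $H\le H_0$, $ZU^{-1}\le I$ and \eqref{eq:scalar},
\begin{equation}\label{eq:T2}
|T_2|\le\eta\Big(\sum_{i,j}h_iz_i^2h_jS_{ij}^2\Big)^{1/2}[H_0,\Lambda^2]^{1/2}
\le\eta\Big(\frac{\mathcal{A}}{2\sqrt\beta}\Big)^{1/2}\Big(\frac{\sqrt\beta}2(\mathcal{A}+\mathcal{B})\Big)^{1/2}
\le\frac\eta2(\mathcal{A}+\mathcal{B}).
\end{equation}

For the last term of \eqref{eq:goal}, the inequalities $Z\le U^2/4\le UBU/(4\beta)$ give
\[
HZH\le\frac{H-H^2}{4\beta}\le\frac{H_0}{4\beta}.
\]
We also have $\theta_i^2z_i/u_i^2=\beta h_i\theta_iz_i\le\beta z_i/4$ and $h_i\theta_iz_i/u_i^2=\beta h_i^2z_i\le\sqrt\beta/2$. Since $E=(\Theta+\Lambda\Xi\Lambda)U^{-1}$, these bounds and \eqref{eq:scalar} yield
\[
EZE^T\le2\Theta^2ZU^{-2}+2\Lambda\Xi(\Lambda^2ZU^{-2})\Xi\Lambda\le\frac\beta2Z+\frac{\eta^2\beta}2(Z+H_0).
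\]
Hence
\begin{equation}\label{eq:T3}
4[HZH,EZE^T]\le\tfrac12\mathcal{A}+\tfrac12\eta^2(\mathcal{A}+\mathcal{B}).
\end{equation}
By \eqref{eq:T1}--\eqref{eq:T3}, the left side of \eqref{eq:goal} is at least
\[
\Big(\frac74-\frac{4\sqrt2}7-\frac27-\frac12-\frac1{98}\Big)\mathcal{A}
+\Big(\frac{49}{64}-\frac27-\frac1{98}\Big)\mathcal{B}\ \ge\ 0.14\,\mathcal{A}+0.46\,\mathcal{B}\ \ge\ 0.\qquad\square
\]

\end{document}
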